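# Free growth–diffusion systems and the cost of switching on time-evolving manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossi, Pouradier Duteil, Yakoby and Piccoli showed that the growth of a manifold and the diffusion of a signal on it need not commute, using a circle that grows into ellipses. We prove that in this example the two evolutions satisfy no relation at all. After finitely many alternations, the final signal and the total diffusion time determine both the switching schedule and the initial signal. This holds on round spheres of any dimension for every affine growth field with symmetric, non-scalar Jacobian. It also holds for a generic smooth field on any closed connected submanifold. Throughout, the field does not depend on the signal.

In these systems, finitely many switches never make a non-uniform signal exactly uniform. We also prove that, in dimension $m$ and in bounded time, $N$ stages leave an error of at least $\exp(-CN^{2/m})$ for some smooth signals. On the ellipses of the example, if growth can be reversed, the exponent is sharp for symmetric signals near the uniform one, and infinitely many switches remove the error in finite time.

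## INTRODUCTION

A morphogen spreads over a tissue while the tissue changes shape. Its final distribution therefore depends on the shapes that the tissue has taken, and on their order. Developmental Partial Differential Equations were proposed in [2] to describe such processes. In [1], the dependence on the order was measured by a Lie bracket between the Laplace–Beltrami operator and a growth field $v$. The bracket was computed for the unit circle and $v=(x-1,2y)$, and found to be nonzero. By analogy with finite-dimensional switching systems, it was interpreted as an additional direction in which the organism can be steered.

In this paper we ask how far this non-commutativity, and this analogy, extend. A nonzero bracket distinguishes two particular short schedules on some signal. The strongest possible improvement is that any two schedules with the same diffusion time give different results on any two signals. We call such a system *free*. We show that the example of [1] is free, as are its analogues in all dimensions and generic growth of any closed connected submanifold. Freeness does not follow from a nonzero bracket: it fails for the same field on an explicit analytic oval.

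Freeness limits the analogy with finite dimension. There, a system with controllable linearization can be steered locally to an equilibrium with a bounded number of switches. On the ellipses of [1], the bracket excites every non-constant symmetric mode, yet exact steering to the uniform signal requires infinitely many switches. For symmetric signals near the uniform one, with reversible growth and bounded time, we prove that the worst-case number of switches needed for accuracy $\varepsilon$ is of order $\sqrt{\log(1/\varepsilon)}$.

Freeness amounts to the disjointness of the ranges of different heat flows. Von Neumann showed that operator ranges can be made disjoint by an abstract unitary conjugation, see [3], and free subgroups of diffeomorphism groups were constructed in [4]. Here the operators are Laplacians prescribed by a single flow, and we know of no earlier freeness result for them. We use the principle that diffused functions continue analytically, see [5], and the quantum integrability of ellipsoids [6].

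In bilinear control, the classical obstruction [9] says that reachable sets have dense complement, but it does not exclude a given target. Exact control of parabolic equations to the ground state by a scalar $L^2$ input was obtained in [10], [11] for control terms of lower order; see also [12]. Our construction follows their quadratic iteration, together with the moment method [13] and the alternation of control and decay of [14]. In our case the control enters the principal part, and the aim is to use the optimal number of switches. The lower bound combines the Dirichlet quotient of [15] with a covering argument in the style of [16].

We first describe the switched model and reduce freeness to a property of single heat flows. We then establish this property for affine and for generic growth. Finally, we prove the lower bound on the number of switches and match it on the ellipse.

## I. DESCRIPTION OF SWITCHED MORPHOGENESIS

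In this section we fix the model. Let $M\subset\mathbb R^d$ be a smooth closed connected submanifold of dimension $m$, with $1\le m<d$. Let $v$ be a smooth, globally Lipschitz vector field with flow $\phi_s$. As in the study of the bracket in [1], $v$ does not depend on the signal.

### A. Schedules

We pull the shape $M_s=\phi_s(M)$ back to $M$. This gives a metric $g_s$, a volume $\mathrm{vol}_s=J_s\,\mathrm{vol}_0$ and a Laplace–Beltrami operator $\Delta_s$. A *signal* is an element of the set $\mathcal P(M)$ of probability measures. In these coordinates growth changes $s$ and leaves the signal unchanged. The *uniform signal* $\pi_s$ is $\mathrm{vol}_s$ normalized to mass one.

Diffusion for a time $\tau>0$ on the shape $s$ is the map
$$U_s^\tau\mu=u\,\mathrm{vol}_s,\qquad u(x)=\int_M k_s(\tau,x,x')\,d\mu(x'),$$
where $k_s$ is the heat kernel of $g_s$. The *concentration* $u$ is smooth and positive. The map $U_s^\tau$ is injective, since it multiplies the integral of $\mu$ against each eigenfunction by a nonzero number. The bracket of [1] is the limit of $(U_t^\tau\mu-U_0^\tau\mu)/(t\tau)$ as $t,\tau\to0$.

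A *schedule* with $N$ stages is a list $w=((s_1,\tau_1),\dots,(s_N,\tau_N))$ with $\tau_i>0$ and $s_i\ne s_{i+1}$. Adjacent stages on the same shape are always merged. It acts by
$$U_w=U_{s_N}^{\tau_N}\cdots U_{s_1}^{\tau_1}.$$
Its *diffusion time* is $\sum\tau_i$. Its *growth time* is $\sum|s_i-s_{i-1}|$, where $s_0=0$. Its *duration* $|w|$ is the sum of the two. We do not require the $s_i$ to increase. The two numerical schemes compared in [1] are the schedules $s_i=ih$ and $s_i=(i-1)h$, with $\tau_i=h$.

### B. Freeness and ranges of heat flows

**Definition 1.** The pair $(M,v)$ is *free* if, for all signals $\mu,\tilde\mu$ and all schedules $w,\tilde w$ with the same diffusion time,
$$U_w\mu=U_{\tilde w}\tilde\mu\quad\Longrightarrow\quad w=\tilde w\ \text{ and }\ \mu=\tilde\mu .$$

**Lemma 2.** *The pair $(M,v)$ is free if and only if*
$$U_s^\tau\mathcal P(M)\cap U_{\tilde s}^\tau\mathcal P(M)=\emptyset\qquad\text{for all } s\neq\tilde s,\ \tau>0. \tag{1}$$

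*Proof.* Necessity is the case of one stage. Sufficiency is the usual ping-pong argument. Suppose $U_w\mu=U_{\tilde w}\tilde\mu$, and let $\tau$ be the smaller of the diffusion times of the two last stages. By (1), these stages use the same shape $s$. Cancelling the injective map $U_s^\tau$ removes at least one stage, and we repeat. The diffusion times are equal, so both schedules are exhausted together. Hence they coincide, and $\mu=\tilde\mu$. ∎

**Corollary 3.** *Let $(M,v)$ be free.*

1. *If $\mu$ does not have a smooth positive density, then $w\mapsto U_w\mu$ is injective on the set of all schedules.*
2. *If $U_w\mu=\pi_s$, then $\mu=\pi_s$ and $w$ is a single stage on the shape $s$.*

*Proof.* For 1, suppose $U_w\mu=U_{\tilde w}\mu$. If $w$ has the larger diffusion time, write $U_w=U_{w_2}U_{w_1}$, where $w_2$ has the diffusion time of $\tilde w$. Freeness gives $\mu=U_{w_1}\mu$, which has a smooth positive density. This is excluded, so the diffusion times are equal and $w=\tilde w$. For 2, use $\pi_s=U_s^\tau\pi_s$ with $\tau$ the diffusion time of $w$. ∎

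## II. FREENESS OF THE HEAT AND GROWTH EVOLUTIONS

In this section we verify (1) in two settings. Both proofs start from the same identity. If a signal has concentration $u$ on the shape $s$ and concentration $\tilde u$ on the shape $\tilde s$, then
$$uJ_s=\tilde uJ_{\tilde s}. \tag{2}$$

### A. Affine growth of a sphere

**Theorem 4.** *Let $M$ be the unit sphere of $\mathbb R^{m+1}$, $m\ge1$, and let $v(x)=Ax+b$ with $A$ symmetric. Then $(M,v)$ is free if and only if $A$ is not a multiple of the identity. In particular, the unit circle with $v=(x-1,2y)$ is free.*

If $A$ is scalar, all the $\pi_s$ coincide and (1) fails. Assume from now on that $A=\mathrm{diag}(\alpha_0,\dots,\alpha_m)$, where $\alpha_0$ is the smallest eigenvalue and $\alpha_1>\alpha_0$ is the largest. Then
$$g_s=\sum_j a_j\,dx_j^2,\qquad a_j=e^{2s\alpha_j}.$$
Define $L_s$ by $g_s=g_0(L_s\,\cdot,\cdot)$, so that $J_s^2=\det L_s$.

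We use one result from the literature [6]; see also [7]. If $L$ is a positive $g$-self-adjoint tensor, and the metrics $g$ and $(\det L)^{-1}g(L^{-1}\cdot,\cdot)$ have the same unparametrized geodesics, then the operators $\mathrm{div}_g(\mathrm{adj}(L-t)\nabla_g\,\cdot)$, $t\in\mathbb R$, commute with $\Delta_g$. Here $\mathrm{adj}$ denotes the adjugate. For $g_s$ and $L_s$, the second metric is a constant multiple of $g_0/\sum_j(x_j^2/a_j)$, which has the same geodesics as the ellipsoid metric $g_s$ by [6], [8]. Therefore
$$\mathrm{div}_{g_s}\big(\mathrm{adj}(L_s-t)\nabla_{g_s}\,\cdot\big)=\sum_{k=0}^{m-1}t^kK_k,\qquad [K_k,\Delta_s]=0, \tag{3}$$
where the $K_k$ are smooth second-order operators. For $m=1$ this is trivial, since $K_0=\Delta_s$.

We work near a great circle, in the coordinates $(\theta,y)$ given by
$$y=(x_2,\dots,x_m),\qquad x_0+ix_1=\sqrt{1-|y|^2}\,e^{i\theta}.$$
The Taylor coefficients in $y$ of the entries of $g_s$ and $L_s$ are trigonometric polynomials in $\theta$. At $y=0$ both matrices equal $\mathrm{diag}(q_s,a_2,\dots,a_m)$, where
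$$q_s(\theta)=a_0\sin^2\theta+a_1\cos^2\theta .$$
Put $p_s=\prod_{j\ge2}(a_j-q_s)$. Let $\Omega_s=\{\theta\in\mathbb C: p_sq_s\ne0\}$ for $s\ne0$, and $\Omega_0=\mathbb C$.

For $s\neq0$, the zeros of $p_s$ are real, since each $a_j$ lies between $a_0$ and $a_1$. The zeros of $q_s$ are the solutions of $\tan^2\theta=-e^{2s(\alpha_1-\alpha_0)}$. They exist, and they are non-real and simple. Consequently,
$$\text{every zero of } q_s \text{ belongs to } \Omega_{\tilde s} \text{ when } \tilde s\ne s. \tag{4}$$

**Lemma 5.** *Fix $s$, a real point $\theta_0\in\Omega_s$ and a partial derivative $\partial^\beta$ in $(\theta,y)$. If $\Delta_s\varphi=-\lambda\varphi$, the germ of $\partial^\beta\varphi(\cdot,0)$ at $\theta_0$ extends holomorphically to the universal cover of $\Omega_s$. On each compact subset of the cover it is bounded by $Ce^{C\sqrt\lambda}\|\varphi\|_{L^2}$, with $C$ independent of $\varphi$ and $\lambda$.*

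*Proof.* By elliptic estimates, every fixed derivative of $\varphi$ is bounded on $M$ by $C(1+\lambda)^C\|\varphi\|_{L^2}$. If $s=0$, then $\varphi$ is a spherical harmonic and $\partial^\beta\varphi(\cdot,0)$ is a trigonometric polynomial of degree at most $\sqrt\lambda$. The claim follows in this case.

Let $s\ne0$. Near $(\theta_0,0)$, the matrix $L_s$ has a simple eigenvalue $\kappa(\theta,y)$ with $\kappa(\theta,0)=q_s$. By implicit differentiation, its Taylor coefficients in $y$ are polynomials in $\cos\theta$, $\sin\theta$ and $1/p_s$. Consider the operator $Df=\sum_k\kappa^kK_kf$. The Taylor coefficients in $y$ of its coefficients are holomorphic on $\Omega_s$.

The matrix of second-order coefficients of $D$ is $\mathrm{adj}(L_s-\kappa)g_s^{-1}$. It is symmetric, has rank one, and equals $\mathrm{diag}(p_s/q_s,0,\dots,0)$ at $y=0$. Hence its $\theta y$ entries are $O(|y|)$ and its $yy$ entries are $O(|y|^2)$. The reflections $x_j\mapsto-x_j$, $j\geq 2$, preserve $D$, so the coefficients of $\partial_y$ vanish at $y=0$. Thus
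$$D=c\,\Big[\partial_\theta^2+O(1)\partial_\theta+O(|y|)\partial_\theta\partial_y+O(|y|)\partial_y+O(|y|^2)\partial_y^2\Big],$$
with $c(\theta,0)=p_s/q_s$. No term lowers the degree in $y$.

Let $\Phi$ be the vector formed by an orthonormal basis of the $\lambda$-eigenspace. By (3), $K_k\Phi=B_k\Phi$ for constant matrices $B_k$, and the $H^2$ elliptic estimate gives $\|B_k\|\le C(1+\lambda)$. Divide $D\Phi=\sum\kappa^kB_k\Phi$ by $c$ and expand in $y$. The vector $\Psi(\theta)$ of Taylor coefficients of $\Phi$ up to any fixed degree solves a closed system
$$\Psi''=F(\theta)\Psi'+G(\theta)\Psi .$$
Here $F,G$ are holomorphic on $\Omega_s$, with $\|F\|\le C$ and $\|G\|\le C(1+\lambda)$ locally uniformly. So $\Psi$ extends to the universal cover. Gronwall's inequality for $(\sqrt{1+\lambda}\,\Psi,\Psi')$ gives the bound, and Cauchy's estimates give it for derivatives in $\theta$. ∎

*Proof of Theorem 4.* Suppose $U_s^\tau\mu=U_{\tilde s}^\tau\tilde\mu$ with $s\ne\tilde s$. We may assume $s\ne0$. Decompose the concentration as $u=\sum_\lambda u_\lambda$ over the distinct eigenvalues of $-\Delta_s$. Then
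$$\|u_\lambda\|_{L^2}\le Ce^{-\tau\lambda/2},\qquad u_0=1/\mathrm{vol}_s(M).$$
The same holds for $\tilde u$ and $\Delta_{\tilde s}$. Fix a real $\theta_0\in\Omega_s\cap\Omega_{\tilde s}$. By Lemma 5 and Weyl's law, the restrictions to $y=0$ of all derivatives of $u$ continue term by term along paths in $\Omega_s$. Those of $\tilde u$ continue along paths in $\Omega_{\tilde s}$.

Let $\Gamma$ be a loop in $\Omega_s\cap\Omega_{\tilde s}$ that runs from $\theta_0$ towards a zero of $q_s$, turns once around it on a small circle, and returns along the same path. By (4), $\Gamma$ is contractible in $\Omega_{\tilde s}$. By (2), for each $n\ge0$,
$$(\Delta_s^nu)(\theta,0)=\sqrt{\frac{q_{\tilde s}}{q_s}}\ \sum_{|\beta|\le2n}r_\beta(\theta)\,\partial^\beta\tilde u(\theta,0),$$
where the $r_\beta$ are polynomials in $\cos\theta$, $\sin\theta$, $1/q_s$ and $1/q_{\tilde s}$. Along $\Gamma$ the factor $\sqrt{q_s}$ changes sign, and every other factor returns to itself. Hence the left-hand side changes sign.

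Let $c_\lambda$ be the sum of $u_\lambda(\theta_0,0)$ and of its value after continuation along $\Gamma$. We have shown that
$$\sum_\lambda\lambda^nc_\lambda=0\quad\text{for all }n\ge0,$$
and Lemma 5 gives $|c_\lambda|\le Ce^{-\tau\lambda/3}$. The function $\sum c_\lambda e^{-t\lambda}$ is holomorphic for $\mathrm{Re}\,t>-\tau/3$ and has zero Taylor series at $t=0$. It therefore vanishes identically. Letting $t\to+\infty$ gives $c_0=0$. But $u_0$ is a positive constant, so $c_0=2u_0>0$. This contradiction proves (1). ∎

**Remark 6.** A nonzero bracket does not imply freeness. Keep $v=(x-1,2y)$, and let $M$ be the curve whose unit tangent at arclength $\ell\in[0,2\pi]$ is
$$(t_1,t_2)=\Big(\cos\ell\,\sqrt{1+\tfrac12\sin^2\ell},\ \ \sin\ell\,\sqrt{\tfrac12+\tfrac12\sin^2\ell}\Big).$$
This vector turns monotonically once and changes sign under $\ell\mapsto\ell+\pi$. So $M$ is a closed convex analytic curve. The bracket at $\pi_0$ is $-(t_2^2)''\pi_0\neq0$. For $s=\log3$ we have $J_s=3\sqrt{1+8t_2^2}=3(2-\cos2\ell)$. With $\tau=\frac14\log2$, this gives
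$$U_0^\tau\Big[\frac{1-\cos2\ell}{2\pi}\,d\ell\Big]=\pi_s=U_s^\tau\pi_s,$$
so (1) fails.

### B. Generic growth of a manifold

We now show that such coincidences are exceptional. Let $\mathcal V$ be the Fréchet space of smooth vector fields on $\mathbb R^d$ that are bounded together with each derivative.

**Theorem 7.** *For every $M$ as in Section I, the fields $v$ for which $(M,v)$ is free form a residual, hence dense, subset of $\mathcal V$.*

*Proof.* Fix a rational $\tau>0$ and disjoint compact intervals $I,\tilde I$ with rational endpoints, contained in some $(-R,R)$. Let $\mathcal B$ be the set of fields for which (1) fails for this $\tau$ and some $s\in I$, $\tilde s\in\tilde I$. The ranges in (1) increase as $\tau$ decreases, so every non-free field lies in one of these countably many sets. Suppose that $\mathcal B$ is dense in a nonempty open set $\mathcal O$. We obtain a contradiction from the fact that concentrations have one more derivative than the metric.

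*Step 1: a long flow box.* We find $v\in\mathcal O$ and $x_0\in M$ such that $v(x_0)\notin T_{x_0}M$ and $t\mapsto\phi_t(x_0)$ is injective on $[-R,R]$. Adding a small constant to a field in $\mathcal O$ gives the first property at some point. If the orbit of this point is not closed, we are done. Otherwise, a small perturbation makes it a hyperbolic closed orbit [17, Ch. 3]. Take a transverse section containing a neighbourhood of the point in $M$. The point is an isolated fixed point of each iterate of the return map, so any other sufficiently close point of $M$ can serve as $x_0$.

Let $\Sigma$ be a small transverse disc through $x_0$, with coordinates $y$ centred at $x_0$, in which $M$ is locally the subspace of the first $m$ coordinates. Then $(t,y)\mapsto\phi_t(y)$ embeds $[-R,R]\times\Sigma$, and $v=\partial_t$ in these coordinates.

*Step 2: a field of finite regularity.* Choose $k\ge1$ such that $\mathcal O$ contains all fields of $\mathcal V$ in a $C^k$ ball around $v$. After possibly exchanging $I$ and $\tilde I$, choose a smooth $\chi$, supported in the gap between them, such that $\int_0^s\chi$ equals $1$ on $I$ and $0$ on $\tilde I$. Let $\eta\in C_c^\infty(\Sigma)$ equal $1$ near $0$. For small $\epsilon>0$, put
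$$Z=\eta(y)|y_1|^{1+\nu}\partial_{y_1},\qquad \nu=k+\tfrac12,\qquad \hat v=v+\epsilon\chi(t)Z .$$
The field $\hat v$ is of class $C^{k+1,1/2}$. On $M$ near $x_0$, its flow equals $\phi_{\tilde s}$ at times $\tilde s\in\tilde I$, and equals $\phi_s\circ\exp(\epsilon Z)$ at times $s\in I$.

The map $\exp(\epsilon Z)$ preserves $M$ near $x_0$ and is $C^{k+1}$. Near $y=0$, for $y_1\ge0$, its Jacobian on $M$ in these coordinates is $(1-\epsilon\nu y_1^\nu)^{-1-1/\nu}$, which is not $C^{k+1}$. The volume factors of $\hat v$ therefore satisfy
$$\log(\hat J_s/\hat J_{\tilde s})\notin C^{k+1}(M)\qquad\text{for all } s\in I,\ \tilde s\in\tilde I. \tag{5}$$

*Step 3: gain of a derivative.* Mollifying $\hat v-v$ gives fields in $\mathcal O$. By density of $\mathcal B$, there are $v_j\in\mathcal B$, bounded in $C^{k+1,1/2}$, that converge to $\hat v$ in $C^1$. Their metrics at times $|s|\le R$ are uniformly elliptic and bounded in $C^{k,1/2}$. Let $s_j,\tilde s_j,u_j,\tilde u_j$ be the shapes and concentrations for which (1) fails.

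The coefficients of the corresponding heat equations are bounded in $C^{k-1,1/2}$, and the solutions are positive with mass one. The parabolic Harnack inequality bounds them above and below on $[\tau/2,\tau]\times M$, uniformly in $j$. Interior Schauder estimates then bound $\log u_j$ and $\log\tilde u_j$ in $C^{k+1,1/2}$; see [18] for both results. By (2), the logarithms of the ratios of volume factors are bounded in $C^{k+1,1/2}$. Along a subsequence with $s_j\to s$ and $\tilde s_j\to\tilde s$, they converge uniformly to $\log(\hat J_s/\hat J_{\tilde s})$. This contradicts (5), and Baire's theorem concludes the proof. ∎

## III. THE NUMBER OF SWITCHES

In this section we estimate how closely $N$ stages can approach the uniform signal. We identify measures with their densities with respect to $\mathrm{vol}_0$, and write $\|\cdot\|$ for the $L^2$ norm. Fix $T>0$ and set
$$\mathcal E_N(\mu)=\inf\big\{\|U_w\mu-\pi_0\| : w\text{ has at most }N\text{ stages},\ |w|\le T\big\}.$$
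Constants may depend on $M$, $v$ and $T$, but not on the number of stages.

### A. A lower bound in every dimension

**Lemma 8.** *For $|w|\le T$ and $0\ne\rho\in H^1(M)$,*
$$\|U_w\rho\|\le C\|\rho\|,\qquad \|U_w\rho\|_{H^1}\le C\|\rho\|_{H^1}, \tag{6}$$
$$\|U_w\rho\|\ge\exp\big(-C\|\rho\|_{H^1}^2/\|\rho\|^2\big)\,\|\rho\|. \tag{7}$$
*If $w,\tilde w$ have $N$ stages, duration at most $T$, and entries differing by at most $\eta\le1$, then*
$$\|U_w\rho-U_{\tilde w}\rho\|\le CN\sqrt\eta\,\|\rho\|_{H^1}. \tag{8}$$

*Proof.* Let $n_s(\rho)$ and $Q_s(\rho)$ be the squared $L^2$ and $H^1$ norms of $\rho/J_s$ in the metric $g_s$. For $|s|\le T$ we have $|\partial_sn_s|\le Cn_s$ and $|\partial_sQ_s|\le CQ_s$. So all the growth phases together change each quantity by a factor of at most $e^{CT}$.

During diffusion on the shape $s$, the spectral theorem shows that $n_s$, $Q_s$ and $Q_s/n_s$ do not increase, and that $\frac{d}{d\tau}\log n_s\ge-2Q_s/n_s$. This proves (6) and (7).

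The generators $G_s\rho=J_s\Delta_s(\rho/J_s)$ are Lipschitz in $s$ as maps from $H^2$ to $L^2$. Also $\|U_s^t\rho\|_{H^2}\le Ct^{-1/2}\|\rho\|_{H^1}$ for $t\le T$. Duhamel's formula gives
$$\|U_s^\tau\rho-U_{\tilde s}^{\tilde\tau}\rho\|\le C\big(|s-\tilde s|+|\tau-\tilde\tau|^{1/2}\big)\|\rho\|_{H^1}.$$
Now replace the stages one at a time. Applying (6) to the final parts of $w$ and the initial parts of $\tilde w$ gives (8). ∎

**Theorem 9.** *For every $(M,v)$ as in Section I and every $T>0$, there is a constant $C$ such that every $C^\infty$ neighbourhood of $\pi_0$ contains a signal $\mu$ with*
$$\mathcal E_N(\mu)\ge\exp(-CN^{2/m})\qquad\text{for all large }N.$$

*Proof.* Let $\varphi_k$ be the orthonormal non-constant eigenfunctions of $-\Delta_0$, with eigenvalues $\lambda_k\asymp k^{2/m}$. Take independent variables $\xi_k$, uniform on $[-1,1]$, and set
$$\mu=\pi_0+r\sum_{k\ge1}e^{-\sqrt{\lambda_k}}\,\xi_k\varphi_k .$$
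For small $r>0$ this is always a signal in the given neighbourhood, with bounded $H^1$ norm. Let $0<\varepsilon<1$.

Fix $w$ with $|w|\le T$, and condition on the $\xi_k$ with $k>5N$. Suppose two choices of $(\xi_1,\dots,\xi_{5N})$ both give $\|U_w\mu-\pi_0\|\le2\varepsilon$. By (7) applied to the difference of the two signals, the choices differ in each coordinate by at most $\varepsilon e^{C_1N^{2/m}}$. Here $C_1$ does not depend on $r$, provided $N$ is large. Hence
$$\mathbb P\big(\|U_w\mu-\pi_0\|\le2\varepsilon\big)\le\big(\varepsilon e^{C_1N^{2/m}}\big)^{5N}.$$

A schedule with at most $N$ stages has at most $2N$ entries. By (8), there is a deterministic list of at most $N(CN/\varepsilon)^{4N}$ admissible schedules whose outputs approximate all admissible outputs within $\varepsilon$. For large $N$ we obtain
$$\mathbb P(\mathcal E_N(\mu)<\varepsilon)\le N(CN/\varepsilon)^{4N}\big(\varepsilon e^{C_1N^{2/m}}\big)^{5N}\le\big(\varepsilon e^{6C_1N^{2/m}}\big)^N .$$
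For $\varepsilon=e^{-7C_1N^{2/m}}$ these bounds are summable. By the Borel–Cantelli lemma, almost every $\mu$ has the required property. ∎

### B. A matching construction on the ellipse

We return to $v=(x-1,2y)$, and take as $M$ any of the non-circular ellipses into which it carries the unit circle. This only shifts the parameter $s$, so $(M,v)$ is free by Theorem 4. A signal is *symmetric* if it is invariant under the reflections in both axes of $M$. These reflections are isometries of every $g_s$, so schedules preserve symmetry.

**Theorem 10.** *For this pair $(M,v)$ and every $T>0$, there are $r,c,C>0$ such that the following hold for symmetric signals with $0<\|\mu-\pi_0\|\le r$.*

1. *No finite schedule steers $\mu$ to $\pi_0$.*
2. *There is an infinite schedule of duration at most $T$ along which the shape tends to $M$ and the signal tends to $\pi_0$ in $L^2$.*
3. *For all large $N$, uniformly in $\mu$, one has $\mathcal E_N(\mu)\le e^{-cN^2}$.*
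4. *For some smooth such $\mu$, one has $\mathcal E_N(\mu)\ge e^{-CN^2}$ for all large $N$.*

Dilating $M$ only changes the unit of diffusion time. We may thus assume that a quarter of $M$ is parametrized by arclength $\ell\in[0,\pi]$, starting from the major axis. With $(t_1,t_2)$ the unit tangent,
$$J_s=(e^{2s}t_1^2+e^{4s}t_2^2)^{1/2}=1+s\gamma+O(s^2),\qquad \gamma=1+t_2^2=\sum_{k\geq0}\gamma_k\cos k\ell .$$
The bracket at $\pi_0$ is $-\gamma''\pi_0$. On the circle it has a single Fourier mode, as computed in [1]. On the ellipse it has every non-constant symmetric mode.

**Lemma 11.** *There is $C$ such that $|\gamma_k|\ge e^{-Ck}$ for all $k\ge1$.*

*Proof.* Write the ellipse in its principal axes as $B(\sqrt{1+a}\cos\theta,\sin\theta)$ with $a>0$, and put $\zeta=\sin^2\theta$. Then $\gamma$ is a non-constant affine function of $f=(1+a\zeta)^{-1}$, and
$$\ell=\frac B2\int_0^\zeta\frac{\sqrt{1+a\omega}}{\sqrt{\omega(1-\omega)}}\,d\omega .$$
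This Schwarz–Christoffel integral maps the upper half-plane conformally onto
$$\{0<\mathrm{Re}\,\ell<\pi,\ \mathrm{Im}\,\ell>0\}\cup\{\mathrm{Re}\,\ell<\pi,\ \mathrm{Im}\,\ell>Y\}$$
for some $Y>0$. It sends $-1/a,0,1$ to $iY,0,\pi$.

As a function of $\ell$, $f$ has negative imaginary part in this domain, is real on its boundary, and tends to $0$ at infinity. Its only unbounded singularity is at $iY$, of order $|\ell-iY|^{-2/3}$. Apply Cauchy's theorem to $f(\ell)e^{ik\ell}$ on the half-strip over $[0,\pi]$, and take real parts:
$$\int_0^\pi f(\ell)\cos k\ell\,d\ell=\int_Y^\infty|\mathrm{Im}\,f(it)|\,e^{-kt}\,dt\ \ge\ c\,e^{-(Y+1)k}.\qquad∎$$

For a symmetric density $\rho$, put $z(\ell)=\int_0^\ell(4\pi\rho-1)$. Then $z\in H_0^1(0,\pi)$, and $\|z'\|$ is a constant multiple of $\|\rho-\pi_0\|$.

**Lemma 12.** *There is $C_0$ with the following property. Let $n\ge1$ be an integer, let $1/n\le\delta\le1$, and let $\|z'(0)\|\le\varepsilon\le e^{-C_0n}$. Then there is a schedule with at most $n+1$ stages, diffusion time $2\delta$ and growth time at most $e^{C_0n}\varepsilon$, which ends on the shape $0$ and satisfies*
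$$\sup_t\|z'(t)\|\le e^{C_0n}\varepsilon,\qquad \|z'(2\delta)\|\le e^{C_0n}\big(e^{-n^2\delta}\varepsilon+\varepsilon^2\big).$$
*Here $t$ denotes the elapsed diffusion time.*

*Proof.* Let $s(t)$ be the current shape and $\sigma=\sup|s(t)|$. The heat equation reads
$$z_t=J_s^{-1}\big((1+z')/J_s\big)'=z''-s\gamma'+\mathcal R,\qquad\|\mathcal R\|\le C\sigma(\sigma+\|z''\|).$$
Let $y$ solve $y_t=y''-s(t)\gamma'$ with Dirichlet conditions and $y(0)=z(0)$. Every Dirichlet solution of $\psi_t=\psi''+F$ satisfies
$$\|\psi'(t)\|^2+\int_0^t\|\psi''\|^2\le\|\psi'(0)\|^2+\int_0^t\|F\|^2 .$$
Apply this to $y$, to $z$ and then to $z-y$. If $\sigma$ is below a fixed constant, the term in $z''$ can be absorbed, and for $t\le2$ we get
$$\|y'\|+\|z'\|\le C(\sigma+\varepsilon),\qquad\|(z-y)'\|\le C\sigma(\sigma+\varepsilon). \tag{9}$$

We now cancel the first $n$ sine coefficients of $y$. Put $h=\delta/n\ge n^{-2}$ and $x_k=e^{-k^2h}$, and take $s(t)=s_j$ on $((j-1)h,jh)$. Then
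$$y_k(\delta)=x_k^n\,y_k(0)+\frac{\gamma_k}{k}(1-x_k)P(x_k),\qquad P(x)=\sum_{j=1}^ns_jx^{n-j}.$$
The conditions $y_k(\delta)=0$ for $k\le n$ determine $P$ by interpolation. Since $1-x_k\ge1/(2n^2)$, Lemma 11 gives $|P(x_k)|\le x_k^ne^{Cn}\varepsilon$. Moreover,
$$|x_k-x_j|\ge x_k\big(1-e^{-(k-j)^2/n^2}\big)\ge x_k\frac{(k-j)^2}{2n^2},$$
and so
$$\prod_{j\ne k}|x_k-x_j|\ge x_k^{n-1}\,\frac{\big((k-1)!\,(n-k)!\big)^2}{(2n^2)^{n-1}}\ge x_k^{n-1}e^{-Cn}.$$
The absolute values of the coefficients of $\prod_{j\ne k}(x-x_j)$ sum to at most $2^{n-1}$. Lagrange's formula therefore yields $\sum_j|s_j|\le e^{Cn}\varepsilon$. For $C_0$ large, this bounds the growth time and makes (9) applicable.

Finally, take $s=0$ on $(\delta,2\delta)$. Then $\|y'(2\delta)\|\le e^{-n^2\delta}\|y'(\delta)\|$, and (9) gives both estimates. ∎

*Proof of Theorem 10.* Item 1 follows from Corollary 3. For item 4, repeat the proof of Theorem 9 using only the symmetric eigenfunctions $\cos k\ell$, whose eigenvalues are $k^2$.

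For items 2 and 3 we may assume $T\le1$. Let $K$ be a positive integer or $\infty$, and set $E_j=(3/2)^jE_0$. For $0\le j<K$, define
$$d_j=\min(j+1,K-j),\qquad\delta_j=\frac{T}{16d_j^2},\qquad n_j=\Big\lceil\sqrt{E_j/\delta_j}\Big\rceil .$$
Since $d_j\le j+1$, we can fix $E_0$ large, independently of $K$, so that
$$n_j\delta_j\ge1,\qquad C_0n_j+1\le E_j/2,\qquad\sum_je^{-E_j/2}\le T/2 .$$
Choose $r$ so that initially $\|z'\|\le e^{-E_0}$. At step $j$, apply Lemma 12 with $n_j$, $\delta_j$ and $\varepsilon=e^{-E_j}$. The resulting error is at most
$$2e^{C_0n_j-2E_j}\le e^{-E_{j+1}},$$
so the construction can continue. The total growth time is at most $\sum e^{-E_j/2}\le T/2$, and the total diffusion time is $\sum2\delta_j\le T/2$. During step $j$, both $|s|$ and $\|z'\|$ are at most $e^{-E_j/2}$. Taking $K=\infty$ proves item 2.

For finite $K$, the final error is at most $e^{-E_K}$, and the number of stages is at most
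$$\sum_{j<K}2n_j\le16\sqrt{E_K/T}\,\sum_{i\ge1}i\,(2/3)^{i/2}=C\sqrt{E_K}.$$
Given a large $N$, take the largest $K$ with $C\sqrt{E_K}\le N$. Then $E_K\ge cN^2$, which proves item 3. ∎

**Remark 13.** These rates also hold, with other constants, in the Wasserstein distances $W_p$, $1\le p<\infty$, used in [1]. Let $f=U_w\mu-\pi_0$. For the upper bound, $W_p^p\le C\|f\|$. For the lower bound, $\|f\|_{H^{-k}}\le CW_1$ when $k>m/2+1$, and $\|f\|_{H^1}\le C$ by (6). Interpolation gives $W_p\ge W_1\ge c\|f\|^{k+1}$.

## CONCLUSION

The non-commutativity found in [1] is as strong as it can be. In the original example, in its symmetric affine generalizations and for generic growth, one final signal and the diffusion time determine the whole finite schedule. Finiteness cannot be dropped, since on the ellipse infinite schedules send different signals to the same one. For symmetric signals near the uniform one, the worst-case error after $N$ stages is there $\exp(-\Theta(N^2))$.

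Several questions remain open. We prove no stability estimate for recovering the schedule. The construction on the ellipse reverses the growth, and we do not know whether the exponent $2/m$ is attained for $m\ge2$. Growth fields that depend on the signal are not treated.

## REFERENCES

[1] F. Rossi, N. Pouradier Duteil, N. Yakoby, B. Piccoli, Control of reaction-diffusion equations on time-evolving manifolds, arXiv:1605.05225 (2016).

[2] N. Pouradier Duteil, F. Rossi, U. Boscain, B. Piccoli, Developmental Partial Differential Equations, arXiv:1508.04648 (2015).

[3] A. F. M. ter Elst, M. Sauter, Nonseparability and von Neumann's theorem for domains of unbounded operators, *J. Operator Theory* 75 (2016).

[4] J. Grabowski, Free subgroups of diffeomorphism groups, *Fund. Math.* 131 (1988).

[5] B. C. Hall, The range of the heat operator, in *The Ubiquitous Heat Kernel*, Contemp. Math. 398 (2006).

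[6] V. S. Matveev, P. J. Topalov, Quantum integrability of Beltrami–Laplace operator as geodesic equivalence, *Math. Z.* 238 (2001).

[7] A. V. Bolsinov, V. S. Matveev, Geometrical interpretation of Benenti systems, *J. Geom. Phys.* 44 (2003).

[8] S. Tabachnikov, Projectively equivalent metrics, exact transverse line fields and the geodesic flow on the ellipsoid, *Comment. Math. Helv.* 74 (1999).

[9] J. M. Ball, J. E. Marsden, M. Slemrod, Controllability for distributed bilinear systems, *SIAM J. Control Optim.* 20 (1982).

[10] F. Alabau-Boussouira, P. Cannarsa, C. Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, arXiv:2105.05732 (2021).

[11] F. Alabau-Boussouira, P. Cannarsa, C. Urbani, Bilinear control of evolution equations with unbounded lower order terms. Application to the Fokker–Planck equation, arXiv:2303.04465 (2023).

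[12] F. Marbach, Time-iteration methods for controllability, arXiv:2602.19272 (2026).

[13] H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, *Arch. Rational Mech. Anal.* 43 (1971).

[14] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995).

[15] C. Bardos, L. Tartar, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines, *Arch. Rational Mech. Anal.* 50 (1973).

[16] A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, *Uspekhi Mat. Nauk* 14 (1959).

[17] J. Palis, W. de Melo, *Geometric Theory of Dynamical Systems*, Springer (1982).

[18] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific (1996).
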